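# A Complexity Dichotomy for Minimizing Lockdown Cost Plus Total Infections on Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network lockdowns are usually designed through an eigenvalue of the linearized epidemic, because the true number of infections is a nonconvex function of the policy. We treat the nonlinear problem directly. In the commuting model of Ma, Liu and Olshevsky, we seek the fixed lockdown that minimizes economic cost plus a price for each infection that ever occurs. Suppose that each local cost is convex in the logarithm of the activity level, as their cost $1/z-1$ is. Then the global optimum can be approximated to any fixed additive error per capita in time nearly linear in the size of the travel matrix, whether or not the epidemic is suppressed. The convexity condition is sharp. For every other continuous nonincreasing cost shape, with location-dependent weights and prices, some fixed error per capita is NP-hard to achieve. The method also gives a polynomial-time additive approximation scheme for time-varying lockdowns in the discrete-time SIS model with power-law costs.

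## 1 Introduction

A lockdown trades economic activity against infections. Ma, Liu and Olshevsky [1] showed how to compute efficiently the cheapest non-uniform lockdown under which an epidemic decays at a prescribed rate. They explain, however, that the decay rate is a substitute. They optimize an eigenvalue because they know no efficient way to optimize the total number of infections. In their experiments with aggressive decay rates, the resulting policy causes more infections than a uniform lockdown of equal cost. They also stress that optimal control methods, which do count infections, come with no guarantee of efficiency.

The obstacle is saturation. Once most residents of a location will be infected, a slightly stricter lockdown saves few of them. Suppressing the epidemic and letting it run can then both be locally optimal, and a network of such locations can have exponentially many local optima.

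We show that the global optimum can nevertheless be approximated efficiently. The reason lies in the cost function chosen in [1]. When the cost is convex in the logarithm of activity, the optimality conditions preserve an order: more infection lowers the shadow price of exposure, and a lower shadow price leads to more infection. We turn this property into a lower bound on the global optimum and an algorithm that approaches the bound. We then show that every cost shape without the property can encode MAX-CUT.

## 2 Results

**A network model of COVID-19.** There are $n$ locations with populations $N_i>0$, and $N=\sum_iN_i$. The susceptible, asymptomatic and symptomatic fractions follow the model of [1]:

$$
\dot s_i=-s_i\big[A_z(\beta^ax^a+\beta^sx^s)\big]_i,\qquad
\dot x_i^a=-\dot s_i-(\epsilon+r^a)x_i^a,\qquad
\dot x_i^s=\epsilon x_i^a-r^sx_i^s. \tag{1}
$$

All rates are nonnegative, with $\epsilon+r^a>0$ and $r^s>0$. The SIR and SEIR models are special cases.

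**Lockdown model.** A resident of $i$ spends a fraction $\tau_{il}\ge0$ of the day mixing at $l$, where $\sum_l\tau_{il}\le1$. The crowd at $l$ has size $m_l=\sum_iN_i\tau_{il}$, which we assume positive. A lockdown is a vector $z\in(0,1]^n$ of activity levels. As in [1, 2],

$$
(A_z)_{ij}=\sum_l z_l\,\tau_{il}\tau_{jl}\,N_j/m_l .
$$

**Lockdown cost.** A *cost* is a continuous nonincreasing function $c:(0,1]\to[0,\infty)$ with $c(1)=0$. It is *geometrically convex* if $x\mapsto c(e^{-x})$ is convex on $[0,\infty)$. Given costs $c_l$ and infection prices, normalized so that $\lambda_i\in[0,1]$, we minimize

$$
J(z)=\sum_lc_l(z_l)+I(z),\qquad I(z)=\sum_i\lambda_iN_i\big(s_i(0)-s_i(\infty)\big). \tag{2}
$$

When all prices equal one, $I(z)$ is the total number of new infections.

Even one location can have two local optima. Take the SIR model with reproduction number 10, with $N=\tau=\lambda=1$ and $c(z)=(1/z-1)/10$. For a very small initial outbreak, $J$ is about $0.90$, $1.09$ and $1.00$ at $z=0.1$, $0.5$ and $1$.

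### 2.1 Analytical Results

**Main theoretical contribution.** Assume that the network is connected, that every location has susceptible residents, and that an outbreak has begun. If the costs are geometrically convex, we find a lockdown $\hat z$ with

$$J(\hat z)\le\inf J+\delta N .$$

The running time is nearly linear in the number of nonzero entries of $\tau$. It is polynomial in $1/\delta$ and in a bound on the reproduction number (Theorem 1). No high-spread or stability assumption is needed. In particular, every lockdown that costs no more than $\hat z$ has $I(z)\ge I(\hat z)-\delta N$.

**The boundary of tractability.** Fix a cost shape $c$, and let the local costs be positive multiples of it. If $c$ is not geometrically convex, the same task is NP-hard for some fixed $\delta$, already for SIR dynamics with prices in $\{0,1\}$ (Theorem 2).

This classifies all the cost shapes discussed in [1]. The power laws $z^{-k}-1$ are tractable for every $k>0$. The capped costs $\min(1/z,C)-1$ with $C>1$ are hard, and so is the linear cost $1-z$.

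**Time-varying lockdowns.** Consider the discrete-time network SIS model with power-law costs and positive initial prevalence. Every location may now change its activity at every step. We approximate the globally optimal policy, to additive error $\delta$ times the total weight in the objective, in time polynomial in $n$, the horizon and $1/\delta$ (Theorem 3).

**The algorithm.** We place copies of the optimality equations along a line. One end is held at minimal infection and the other at maximal infection. Each sweep updates every copy and averages it with its neighbors. The copies remain ordered, and after polynomially many sweeps one of them is nearly optimal. Every sweep also gives a rigorous lower bound on the optimum (Lemma 7).

## 3 Discussion

The cost $1/z-1$ was chosen in [1] on modeling grounds. It also lies in exactly the class of costs for which (2) admits an additive approximation scheme, unless P = NP.

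The results have limits. Infections are priced, so we do not solve the problem with a prescribed budget. The error is additive, and the worst-case dependence $\delta^{-12}$ makes Theorem 1 a complexity result whose practical value is untested. The hardness proof uses unequal prices. The time-varying result does not cover SIR dynamics, where earlier exposure can reduce later prevalence and our monotonicity argument fails.

---

# Supplementary Information

## S1 Related Work

The model and the question come from [1], which builds on [2]. Geometrically convex costs are familiar from geometric programming. There they are used to optimize a decay rate [3], the reproduction number [4], or an upper bound on infections [5]. Those problems become convex in logarithmic coordinates, whereas (2) has several local minima. For edge deletion under a budget, NP-hardness is proved in [6] and bicriteria approximations are given in [7].

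For time-varying control, the usual forward-backward sweep can diverge [8]. Submodular minimization is used in [9] to compute one step of a rollout policy. The recent predictive controller of [10] certifies decay but not global optimality. We know of no earlier approximation scheme for (2) on general networks.

Our proof borrows two ideas. The first is spatial coupling from coding theory [11]. Yedla et al. [12] use a potential to determine the fixed point reached by a coupled monotone recursion. The second is Edmonds' greedy lower bound for submodular functions [13], extended to continuous domains by Bach [14]. Lemma 6 is an analogue for a Lagrangian whose primal objective need not be submodular. Monotone iteration of equilibrium conditions also appears in mean field games [15].

## S2 Mathematical Background

Vector inequalities are entrywise, and $\mathrm{nnz}(\tau)$ counts the nonzero entries of $\tau$. We count exact arithmetic operations, including exponentials and logarithms. Evaluating a cost, or solving a one-variable convex problem built from it, counts as one operation. For power laws these problems have closed forms. The notation $\tilde O$ hides polylogarithmic factors in the problem parameters.

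A $C^1$ function $f:[0,1]^d\to[0,\infty)$ has *diminishing returns* if $\nabla f(y)\ge\nabla f(\tilde y)\ge0$ whenever $y\le\tilde y$. Integration along segments then gives, for $y\le\tilde y$,

$$
\langle\nabla f(\tilde y),\tilde y-y\rangle\le f(\tilde y)-f(y)\le\langle\nabla f(y),\tilde y-y\rangle,\qquad \langle\nabla f(y),y\rangle\le f(y). \tag{3}
$$

In particular, $y\le\tilde y\le\rho y$ implies $f(\tilde y)\le\rho f(y)$ for $\rho\ge1$.

We use one hardness result [16]: for some constant $\delta_1>0$, it is NP-hard to find a cut of a cubic graph whose size is at least $1-\delta_1$ times the maximum. By treating components separately, we may assume the graph is connected.

## S3 Analytical Calculations

### S3.1 Main Theorems

Define

$$
b=\frac{\beta^a+\epsilon\beta^s/r^s}{\epsilon+r^a},\qquad
\xi=b\,x^a(0)+\frac{\beta^s}{r^s}x^s(0),\qquad
R=\max\Big\{1,\,b,\,\frac{\beta^s}{r^s}\Big\}.
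$$

**Assumption A.** The matrix $A_{\mathbf 1}$ is irreducible, $s(0)>0$, $b>0$ and $\xi\ne0$.

**Theorem 1.** *Let Assumption A hold, let every $c_l$ be geometrically convex, and let $0<\delta<1$. A lockdown $\hat z$ with $J(\hat z)\le\inf J+\delta N$ can be computed in $\tilde O(\mathrm{nnz}(\tau)R^4\delta^{-12})$ operations.*

**Theorem 2.** *Let $c$ be a cost that is not geometrically convex. There is $\delta>0$ for which it is NP-hard to find $z$ with $J(z)\le\inf J+\delta N$. This holds for SIR instances that satisfy Assumption A and have a fixed $b$, prices in $\{0,1\}$, and costs $c_l=w_lc$ with $w_l>0$.*

The discrete-time SIS model and its objective are

$$
x_i(t+1)=(1-\gamma)x_i(t)+\beta(1-x_i(t))\,[A_{z(t)}x(t)]_i,
$$

$$
J_T=\sum_{t=0}^{T-1}\sum_l w_{lt}\big(z_l(t)^{-k}-1\big)+\sum_{t=1}^T\sum_i\lambda_{it}N_ix_i(t),
$$

where $z(t)\in(0,1]^n$, $w_{lt}>0$ and $\lambda_{it}\ge0$. Put $W=\sum w_{lt}+\sum\lambda_{it}N_i$.

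**Theorem 3.** *Fix $k>0$. Let $\beta,\gamma>0$, $\beta+\gamma\le1$, $x(0)\in(0,1)^n$ and $0<\delta<1$. A policy with $J_T\le\inf J_T+\delta W$ can be computed in a number of operations polynomial in $n$, $T$, $1/\delta$ and the logarithms of $1/(1-\gamma)$, $1/\min_i x_i(0)$ and $W/\min w_{lt}$.*

We derive Theorems 1 and 3 from one result about a general optimization problem.

### S3.2 The Exposure Problem

An *exposure problem* consists of:

- functions $D,G_1,\dots,G_d$ with diminishing returns, where $0<G_l<1$;
- convex functions $g_l:\mathbb R\to\mathbb R$ that vanish on $(-\infty,0]$ and have slopes in $[\underline C_l,C_l]$ on $(0,\infty)$, where $\underline C_l>0$.

The goal is to minimize

$$
F(y)=D(y)+\sum_lg_l\big(\log(G_l(y)/y_l)\big),\qquad y\in(0,1]^d.
$$

Here $y_l$ is the exposure permitted at $l$, and $D$ is the resulting damage. Without a lockdown at $l$ the exposure there would be $G_l(y)$, so the required activity level is $\min(1,y_l/G_l(y))$. Since $F\to\infty$ as any $y_l\to0$, the minimum $F^*$ is attained. Set

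$$
\Lambda=D(\mathbf 1)+\sum_lC_l,\qquad
\bar\mu=\nabla D(0)+\sum_lC_l\frac{\nabla G_l(0)}{G_l(0)},\qquad
\ell=\max_l\Big\{1,\ \log\frac1{G_l(0)},\ \log\frac{\bar\mu_l}{\underline C_l}\Big\}.
$$

For $q\ge0$ let $h_l(q)=\min_{0<z\le1}\{g_l(\log(1/z))+qz\}$. This is a convex problem in $\log(1/z)$. Its unique minimizer $z_l(q)$ is characterized by

$$qz\in\partial g_l(\log(1/z)). \tag{4}$$

The function $h_l$ is concave and $C^1$, with $h_l'=z_l$, so $z_l$ is nonincreasing. By (4) and the monotonicity of $\partial g_l$,

$$
qz_l(q)\text{ is nondecreasing},\qquad \min(q,\underline C_l)\le qz_l(q)\le C_l. \tag{5}
$$

This is the key consequence of geometric convexity.

For shadow prices $\mu\ge0$ define

$$
H(y,\mu)=D(y)+\sum_lh_l(\mu_lG_l(y)),\qquad L(y,\mu)=H(y,\mu)-\langle\mu,y\rangle.
$$

The gradients $\Phi=\nabla_\mu H$ and $\Psi=\nabla_yH$ are

$$
\Phi_l=z_l(\mu_lG_l)\,G_l,\qquad \Psi=\nabla D+\sum_l z_l(\mu_lG_l)\,\mu_l\,\nabla G_l .
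$$

**Proposition 4.** *For $0<\kappa\le1$, a point with $F(y)\le F^*+\kappa\Lambda$ can be found with $O(\ell^6\kappa^{-4})$ evaluations of $F,\Phi,\Psi$ and $O(d\,\ell^6\kappa^{-4})$ further operations.*

The proof occupies the rest of this subsection and the next. Write $(y,\mu)\preceq(\tilde y,\tilde\mu)$ if $y\le\tilde y$ and $\mu\ge\tilde\mu$. Let $\underline y=\Phi(0,\bar\mu)$ and $\mathcal B=[\underline y,\mathbf 1]\times[0,\bar\mu]$. The least point of $\mathcal B$ is $\bot=(\underline y,\bar\mu)$, and the greatest is $\top=(\mathbf 1,0)$.

**Lemma 5.**

1. *The map $(\Phi,\Psi)$ preserves $\preceq$ and sends $[0,1]^d\times[0,\bar\mu]$ into $\mathcal B$.*
2. *We have $\mu_l\Phi_l\le C_l$, $\langle y,\Psi\rangle\le\Lambda$, $\underline y_l\ge e^{-\ell}$ and $\bar\mu_l\le C_le^\ell$.*
3. *Some $p^*=(y^*,\mu^*)\in\mathcal B$ satisfies $(\Phi,\Psi)(p^*)\preceq p^*$ and $L(p^*)=F^*$.*

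*Proof.* By (5) and the monotonicity of $z_l$, the quantity $z_l(\mu G)G$ is nondecreasing in $G$ and nonincreasing in $\mu$. The reverse holds for $z_l(\mu G)\mu$, which is also at most $C_l/G$. Together with diminishing returns, this proves part 1. Part 2 follows from (3), (5) and the definition of $\ell$.

For part 3, let $y^*$ minimize $F$. The first-order condition for a convex function composed with a smooth map gives $e_j\in\partial g_j(\log(G_j/y_j^*))$ such that, at $y^*$,

$$
\partial_lD+\sum_je_j\,\partial_lG_j/G_j=e_l/y_l^*\qquad\text{whenever }y_l^*<1 .
$$

Put $\mu_l^*=e_l/y_l^*$. If $y_l^*\le G_l$, then (4) gives $z_l(\mu_l^*G_l)=y_l^*/G_l$, so $\Phi_l=y_l^*$. If $y_l^*>G_l$, which includes the case $y_l^*=1$, then $\mu_l^*=0$ and $\Phi_l=G_l<y_l^*$.

In both cases $z_l(\mu_l^*G_l)\mu_l^*=e_l/G_l$ and $\mu_l^*(\Phi_l-y_l^*)=0$. Hence $\Psi(p^*)\ge\mu^*$ and $L(p^*)=F^*$. The bound $\Psi\le\bar\mu$ holds for all $\mu\ge0$, so $\mu^*\le\bar\mu$ and $y^*\ge\Phi(p^*)\ge\underline y$. ∎

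The next lemma obtains a lower bound on $F^*$ from any monotone path.

**Lemma 6.** *Let $p(t)=(y(t),\mu(t))$, $t\in\mathbb R$, be Lipschitz and $\preceq$-nondecreasing, with limits $\bot$ and $\top$. Define*

$$
E_l(t)=\int_{-\infty}^t\big[(\Psi_l(p)-\mu_l)\,y_l'+(y_l-\Phi_l(p))\,|\mu_l'|\big].
$$

*Then $L(p(t))=L(\bot)+\sum_lE_l(t)$, and $F^*\ge L(\bot)+\sum_l\inf_tE_l(t)$.*

*Proof.* The identity is the chain rule. Apply the chain rule also to the path

$$\tilde p=(\tilde y,\tilde\mu)=(\min(y,y^*),\ \max(\mu,\mu^*)),$$

which runs from $\bot$ to $p^*$. Let $t_l\in[-\infty,\infty]$ be the infimum of the times at which $y_l\ge y_l^*$ or $\mu_l\le\mu_l^*$.

Before $t_l$, both $l$-th coordinates of $\tilde p$ agree with those of $p$. Since $\tilde p\preceq p$, we have $\Psi_l(\tilde p)\ge\Psi_l(p)$ and $\Phi_l(\tilde p)\le\Phi_l(p)$. So the $l$-th integrand for $\tilde p$ is at least the one for $p$.

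After $t_l$, one of these two coordinates of $\tilde p$ is constant. If $\tilde y_l=y_l^*$, the integrand is $(y_l^*-\Phi_l(\tilde p))|\tilde\mu_l'|$. It is nonnegative because $\Phi_l(\tilde p)\le\Phi_l(p^*)\le y_l^*$. If $\tilde\mu_l=\mu_l^*$, the integrand is $(\Psi_l(\tilde p)-\mu_l^*)\tilde y_l'$. It is nonnegative because $\Psi_l(\tilde p)\ge\Psi_l(p^*)\ge\mu_l^*$.

Therefore $F^*=L(p^*)\ge L(\bot)+\sum_lE_l(t_l)$. ∎

### S3.3 The Coupled Sweep

In this subsection $t$ labels the copies and is unrelated to epidemic time. Put

$$
\Delta=\frac{\kappa}{68\ell},\qquad K=\Big\lceil\frac{1020\,\ell^3}{\kappa^2}\Big\rceil,\qquad t_j=j\Delta,\qquad M=K\Delta\ge\frac{15\ell^2}{\kappa}.
$$

The algorithm maintains a step function $(Y^k,Q^k)(t)$. It equals $\bot$ for $t\le0$, equals $\top$ for $t>M$, and is constant on each interval $(t_{j-1},t_j]$. Its smoothed version is

$$
p^k(t)=(y^k,\mu^k)(t)=\tfrac12\int_{\mathbb R} e^{-|t-r|}\,(Y^k,Q^k)(r)\,dr .
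$$

Start with $(Y^0,Q^0)=\top$ on $(0,M]$. Sweep $k$ first updates $Q$ for all $1\le j\le K$, and then updates $Y$:

$$
Q^k(t_j)=\Psi\big(p^{k-1}(t_j)\big),\qquad Y^k(t_j)=\Phi\big(y^{k-1}(t_j),\mu^k(t_j)\big).
$$

The output is the point $y^k(t_j)$, $1\le j,k\le K$, with the least value of $F$. Smoothing takes one linear recursion from each side, so a sweep needs $O(K)$ evaluations and $O(dK)$ other operations.

By Lemma 5 and induction, $(Y^k,Q^k)$ and $p^k$ are $\preceq$-nondecreasing in $t$ and $\preceq$-nonincreasing in $k$. Hence, for $k\ge1$ and $t\in(t_{j-1},t_j]\subset(0,M]$,

$$
Y^{k+1}(t_{j-1})\le\Phi(p^k(t))\le Y^k(t),\qquad Q^k(t)\le\Psi(p^k(t))\le\Psi(p^k(t_{j-1})). \tag{6}
$$

We drop the index $k$ when it is fixed. Let $y_-\le Y\le y_+$ be the exponential averages of $Y$ to the left and right of $t$. Then $y=(y_++y_-)/2$ and $y'=(y_+-y_-)/2$, and similarly for $\mu$. So, almost everywhere,

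$$
y''=y-Y,\qquad \mu''=\mu-Q,\qquad |y-Y|\le y'\le y,\qquad 0\le-\mu'\le\mu. \tag{7}
$$

In particular, $y_l$ and $\mu_l$ change by a factor of at most $e^{r}$ over a distance $r$. We will use $e^\Delta\le2$. Define the residuals

$$
U^k=\langle y^k,\Psi(p^k)-Q^k\rangle,\qquad V^k=\langle\mu^k,Y^k-\Phi(p^k)\rangle,\qquad \rho_k=\int_0^M(U^k+V^k)\,dt .
$$

By (6), both $U^k$ and $V^k$ are nonnegative on $(0,M]$.

**Lemma 7.** *After every sweep, $L(p(0))+\langle y'(0),\mu'(0)\rangle\le F^*$. Moreover, for $0\le t\le M$,*

$$L(p(t))\le F^*+\rho_k+\langle y'(t),\mu(t)\rangle .$$

*Proof.* Let $\tilde E_l=E_l+y_l'\mu_l'$, so that $\tilde E_l\le E_l$. By (7),

$$
\tilde E_l'=(\Psi_l-Q_l)\,y_l'+(Y_l-\Phi_l)\,|\mu_l'| .
$$

This is nonpositive for $t<0$, where $(Y,Q)=\bot$. It is nonnegative for $t>0$, by (6) and because $(Y,Q)=\top$ beyond $M$. Thus $\inf E_l\ge\tilde E_l(0)$, and Lemma 6 gives the first claim. The second follows by integrating $\sum_l\tilde E_l'\le U^k+V^k$ from $0$ to $t$ and using $|\mu'|\le\mu$. ∎

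**Lemma 8.** *Some $k\in\{1,\dots,K\}$ has $\rho_k\le16\Delta\ell\Lambda$.*

*Proof.* Let $t\in(t_{j-1},t_j]$. By Lemma 5, $\mu_l^k(t_j)Y_l^k(t_j)\le C_l$. Together with (6), (7) and the inequality $1-x\le\log(1/x)$, this gives

$$
V^k(t)\le2\sum_lC_l\log\frac{Y_l^k(t_j)}{Y_l^{k+1}(t_{j-1})},\qquad
U^k(t)\le2\big\langle y^k(t_{j-1}),\,\Psi(p^k(t_{j-1}))-\Psi(p^{k-1}(t_j))\big\rangle .
$$

Sum these bounds over the pairs $(k,j)\in\{1,\dots,K\}^2$ on one diagonal $k+j=\text{const}$. The bounds on $V$ telescope to at most $2\ell\Lambda$.

The points in the bounds on $U$ form a chain $p_0\succeq\dots\succeq p_r$. Write $p_i=(y_{(i)},\mu_{(i)})$. Summation by parts, Lemma 5, and (3) applied to $H(\cdot,\mu)$ give

$$
\begin{aligned}
\sum_{i=1}^r\langle y_{(i)},\Psi(p_i)-\Psi(p_{i-1})\rangle
&\le\Lambda+\sum_{i=1}^r\langle y_{(i-1)}-y_{(i)},\Psi(p_{i-1})\rangle\\
&\le\Lambda+\sum_{i=1}^r\big[H(p_{i-1})-H(y_{(i)},\mu_{(i-1)})\big].
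\end{aligned}
$$

Let $\bar H=H-\sum_l\int_0^{\mu_l}\min(1,C_l/v)\,dv$. Since $\Phi_l\le\min(1,C_l/\mu_l)$, the function $\bar H$ is nonincreasing in $\mu$. Each bracket above is therefore at most $\bar H(p_{i-1})-\bar H(p_i)$. On $\mathcal B$ we have

$$-(1+\ell)\sum_l C_l\le\bar H\le D(\mathbf 1).$$

So the sum over the chain is at most $3\ell\Lambda$.

Each diagonal thus contributes at most $8\ell\Lambda$. There are fewer than $2K$ diagonals, and each interval has length $\Delta$. Hence $\sum_k\rho_k\le16K\Delta\ell\Lambda$. ∎

*Proof of Proposition 4.* Take $k$ from Lemma 8, and let $0<t\le M-\ell$. By the definition of $h_l$,

$$L=D+\sum_l\big[g_l(\log(G_l/\Phi_l))+\mu_l(\Phi_l-y_l)\big].$$

Since $g_l$ is nondecreasing and $C_l$-Lipschitz,

$$
F(y)\le L(p)+\sum_l\big[\mu_l(y_l-\Phi_l)+C_l\log^+(\Phi_l/y_l)\big].
$$

By (6) and (7), $\langle\mu,y-\Phi\rangle\le\langle\mu,y'\rangle+V^k$ and $\log^+(\Phi_l/y_l)\le y_l'/y_l$. Lemma 7 now gives

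$$
F(y(t))\le F^*+\rho_k+V^k(t)+\sum_l(2\mu_ly_l+C_l)\,y_l'/y_l. \tag{8}
$$

Next we bound $\mu_ly_l$. For all $r\le M$ we have $\mu_l(r)Y_l(r)\le2C_l$, and hence $e^{-|t-r|}\mu_l(t)Y_l(r)\le2C_l$. Splitting the integral that defines $y_l(t)$ at $|t-r|=\ell$ yields

$$\mu_l(t)y_l(t)\le2\ell C_l+\bar\mu_le^{-\ell}\le3\ell C_l .$$

Also $\int y_l'/y_l\le\ell$. Averaging (8) over $(0,M-\ell]$ therefore produces a $t$ with

$$
F(y(t))\le F^*+\rho_k+\frac{\rho_k+7\ell^2\Lambda}{M-\ell}\le F^*+32\Delta\ell\Lambda+\frac{\kappa\Lambda}2 .
$$

At the next grid point, $y(t)\le y(t_j)\le e^\Delta y(t)$. By (3), moving there raises $F$ by at most $2\Delta\Lambda$. The total error is at most $34\Delta\ell\Lambda+\kappa\Lambda/2=\kappa\Lambda$. The algorithm uses $O(K^2)$ evaluations. ∎

### S3.4 Fixed Lockdowns in the COVID-19 Model

Write $s_i$ for $s_i(0)$, and let $P_i(v)=\xi_i+bs_i(1-e^{-v})$. For $v\ge0$ we have $P_i(v)\le R$. Integrating (1) over $[0,\infty)$ gives the standard final size relation: $s_i(\infty)=s_ie^{-u_i}$, where $u=A_zP(u)$ and $P$ acts entrywise.

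To remove any dependence on the size of the initial outbreak, we add a background exposure $\eta\ge0$:

$$u=\eta\mathbf 1+A_zP(u). \tag{9}$$

**Lemma 9.** *Equation (9) has a unique solution $u^{z,\eta}\ge0$. It lies below every $v\ge0$ with $v\ge\eta\mathbf 1+A_zP(v)$.*

*Proof.* Monotone iteration from zero gives a solution $u$. By Assumption A, $P(u)>0$ and $P(v)>0$. Let $\theta=\min_iP_i(v_i)/P_i(u_i)$. If $\theta<1$, then $v\ge\theta u$. Strict concavity and $P_i(u_i)>0$ then give

$$P_i(v_i)\ge P_i(\theta u_i)>\theta P_i(u_i)$$

for every $i$, a contradiction. So $P(v)\ge P(u)$ and $v\ge u$. Uniqueness follows. ∎

Let $I^\eta(z)=\sum_i\lambda_iN_is_i(1-e^{-u_i^{z,\eta}})$. It is nondecreasing in $z$ and $\eta$, and $I^0=I$.

**Lemma 10.** *For $\eta>0$ and lockdowns $z\le\tilde z$,*

$$
I^\eta(z)\le I(z)+\sqrt{2\eta}\,N,\qquad I^\eta(\tilde z)-I^\eta(z)\le\frac R\eta\sum_lm_l(\tilde z_l-z_l).
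$$

*Proof.* The matrix $A_z$ is self-adjoint for $\langle f,g\rangle_N=\sum_iN_if_ig_i$. In each claim, call the two solutions $u$ and $u+v$, where $v\ge0$. Put $\sigma_i=s_ie^{-u_i}$ and $f_i=\sigma_i(1-e^{-v_i})$. The difference to be bounded is at most $\langle\mathbf 1,f\rangle_N$. We also use

$$\pi_i:=s_i(1-e^{-u_i})\ge\sigma_iu_i .$$

For the first claim, $v=\eta\mathbf 1+bA_zf$. Write $P_i=P_i(u_i)\ge b\pi_i$. From $2f_if_j\le f_i^2P_j/P_i+f_j^2P_i/P_j$ and $A_zP=u$, we get

$$
b\langle f,A_zf\rangle_N\le b\sum_iN_if_i^2u_i/P_i\le\sum_iN_if_i^2/\sigma_i .
$$

On the other hand, $v_i=-\log(1-f_i/\sigma_i)\ge f_i/\sigma_i+f_i^2/2$. Pairing the equation for $v$ with $f$ gives $\sum N_if_i^3\le2\eta\sum N_if_i$. By Jensen's inequality, $\langle\mathbf 1,f\rangle_N\le\sqrt{2\eta}\,N$.

For the second claim, $v=bA_zf+(A_{\tilde z}-A_z)P(u+v)$. Pair this equation with $\pi$, and use $\pi_iv_i\ge u_if_i$ and $bA_z\pi\le u-\eta\mathbf 1$. The result is

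$$
\langle u,f\rangle_N\le\langle u-\eta\mathbf 1,f\rangle_N+R\sum_lm_l(\tilde z_l-z_l),
$$

which proves the claim. ∎

*Proof of Theorem 1.* Set $\eta=\delta^2/16$, $\zeta=\eta/R$, $\underline C_l=\zeta m_l$ and $C_l=m_l/\zeta$. Note that $\sum_lm_l\le N$.

Obtain $g_l$ from the convex function $c_l(e^{-x})$, $x\ge0$, by clipping its slope to $[\underline C_l,C_l]$ and keeping $g_l(0)=0$. Let $\bar x_l\in[0,\infty]$ be the first point at which the original right slope is at least $C_l$. For $x\ge0$ and $\hat x=\min(x,\bar x_l)$,

$$
c_l(e^{-\hat x})+C_l(x-\hat x)\le g_l(x)\le c_l(e^{-x})+\underline C_lx. \tag{10}
$$

With $u(y)=\eta\mathbf 1+2R\tau y$, define

$$
D(y)=\sum_i\lambda_iN_is_i\big(1-e^{-u_i(y)}\big),\qquad G_l(y)=\frac1{2Rm_l}\sum_j\tau_{jl}N_jP_j(u_j(y)).
$$

These functions have diminishing returns, and $0<G_l\le1/2$. So we have an exposure problem, with $\Lambda\le2N/\zeta$.

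*Its optimum is nearly as small as that of $J$.* Given a lockdown $z$, let $\tilde z_l=\max(z_l,\zeta)$. The row sums of $A_{\mathbf 1}$ are at most one, so $(A_{\tilde z}-A_z)P\le\eta\mathbf 1$. Lemmas 9 and 10 give

$$I^\eta(\tilde z)\le I^{2\eta}(z)\le I(z)+2\sqrt\eta\,N .$$

Choose $y_l=\tilde z_l\sum_j\tau_{jl}N_jP_j(u_j^{\tilde z,\eta})/(2Rm_l)$. Then $u(y)=u^{\tilde z,\eta}$ and $y_l=\tilde z_lG_l(y)$. By (10) and $\zeta\log(1/\zeta)\le\sqrt\eta$, we get $F(y)\le J(z)+3\sqrt\eta\,N$. Hence $F^*\le\inf J+\frac34\delta N$.

*Every $y$ yields a lockdown that is at least as good.* Put $z_l=\min(1,y_l/G_l(y))$ and $\hat z_l=\max(z_l,e^{-\bar x_l})$. Then $u(y)\ge\eta\mathbf 1+A_zP(u(y))$, so $D(y)\ge I^\eta(z)$ by Lemma 9. Since $\log(\hat z_l/z_l)\ge\hat z_l-z_l$, (10) and Lemma 10 give

$$
F(y)\ge\sum_lc_l(\hat z_l)+\sum_lC_l(\hat z_l-z_l)+I^\eta(z)\ge\sum_lc_l(\hat z_l)+I^\eta(\hat z)\ge J(\hat z).
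$$

Now apply Proposition 4 with $\kappa=\delta^3/(128R)$, so that $\kappa\Lambda\le\delta N/4$. Each evaluation takes $O(\mathrm{nnz}(\tau))$ operations. Finally, $P_j'(\eta)\le P_j(\eta)/\eta$ gives $\bar\mu_l\le2R(N+N/(\zeta\eta))$, and $G_l(0)\ge b\eta\min_js_j/(4R)$. Thus $\ell$ is logarithmic in $R/\delta$, $N/\min_lm_l$ and $1/(b\min_js_j)$. ∎

### S3.5 Time-Varying Lockdowns in the SIS Model

*Proof of Theorem 3.* Use one coordinate $y_l(t)$ for each location $l$ and each $0\le t<T$. Put $u(t)=\beta\tau y(t)$, and define $x[y]$ from $x(0)$ by

$$x_i(t+1)=u_i(t)+(1-\gamma-u_i(t))\,x_i(t).$$

Since $0\le u_i\le1-\gamma$, this update is nondecreasing in both arguments and keeps $x_i$ in $(0,1)$. For $r<t$,

$$
\frac{\partial x_i(t)}{\partial u_i(r)}=(1-x_i(r))\prod_{r<r'<t}(1-\gamma-u_i(r')) .
$$

This derivative lies in $[0,1]$ and is nonincreasing in $y$. Hence

$$D=\sum_{i,t}\lambda_{it}N_ix_i(t),\qquad G_{lt}=\sum_j\tau_{jl}N_jx_j(t)/m_l$$

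have diminishing returns. Let $g_{lt}(v)$ be $w_{lt}(e^{kv}-1)$, $v\ge0$, with its slope capped at $3kW$. The cap changes only values that are at least $2W$ after capping.

A policy determines $y$ recursively through $y_l(t)=z_l(t)G_{lt}(y)$, and then $F(y)\le J_T$. So $F^*\le\inf J_T\le W$. We have $\Lambda\le(1+3knT)W$. Proposition 4 with $\kappa=\delta/(1+3knT)$ therefore returns $y$ with

$$F(y)\le\inf J_T+\delta W<2W .$$

No cap is active at this point.

Take $z_l(t)=\min(1,y_l(t)/G_{lt}(y))$. By induction, its trajectory lies below $x[y]$, so $J_T\le F(y)$. Since $G_{lt}(0)\ge(1-\gamma)^T\min_ix_i(0)$,

$$
\ell=O\Big(1+T\log\frac1{1-\gamma}+\log\frac{nTW}{\min_ix_i(0)\,\min w_{lt}}\Big).
$$

Each evaluation needs one forward pass and one backward pass through the recursion. ∎

### S3.6 Hardness for the Remaining Costs

Fix a cost $c$ that is not geometrically convex. Extend it to $z=0$ by its limit, which may be infinite. Let $h(q)=\min_{0\le z\le1}\{c(z)+qz\}$. The next lemma supplies a repulsive interaction and a binary variable.

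**Lemma 11.**

1. *There are $\rho>1$ arbitrarily close to $1$, and corresponding $q_1>0$, such that $h(q_1)+h(\rho^2q_1)<2h(\rho q_1)$.*
2. *For some $q,\alpha>0$, the function*
$$f(z_1,z_2)=c(z_1)+c(z_2)+qz_1z_2+\alpha(z_1+z_2)$$
*has exactly two minimizers on $[0,1]^2$. They are $(z_+,z_-)$ and $(z_-,z_+)$, where $z_-<z_+$.*

*Proof.* If part 1 fails, then $h(e^x)$ is convex. Since $h$ is concave, it is then $C^1$, and the minimizer $z(q)=h'(q)$ is unique and continuous. We have $z(q)\to0$ as $q\to\infty$, and $c(z(q))\to0$ as $q\to0$. So every $z>0$ with $c(z)>0$ equals some $z(q)$. With $a=qz$, every $\tilde z\in(0,1]$ then satisfies

$$
c(\tilde z)\ge h(a/\tilde z)-a\ge h(q)+a\log(z/\tilde z)-a=c(z)+a\log(z/\tilde z).
$$

When $c(z)=0$, the resulting inequality holds with $a=0$. Thus $c(e^{-x})$ has a supporting line at every point and is convex, a contradiction.

For part 2, first take $\alpha=0$. Suppose that for every $q>0$ some minimizer $(z_q,z_q)$ lies on the diagonal. It is the only diagonal minimizer, because

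$$f(z,\tilde z)=\tfrac12\big[f(z,z)+f(\tilde z,\tilde z)\big]-\tfrac q2(z-\tilde z)^2 .$$

By compactness, $z_q$ is continuous in $q$. As before, it takes every positive value at which $c>0$. Comparing $(z_q,z_q)$ with points of the same product shows that $c(e^{-x})$ is midpoint convex, again a contradiction.

So some $q_0$ has no diagonal minimizer, and this persists for $(q,\alpha)$ near $(q_0,0)$. The minimum of $f$ is concave in $(q,\alpha)$. Choose a nearby point with $\alpha>0$ at which it is differentiable. All minimizers there have the same product and the same sum, which proves the claim. ∎

*Proof of Theorem 2.* Choose $\rho$ in Lemma 11 with $\rho z_-<z_+$. Then there are $\phi,\omega>0$ with

$$\phi+\omega z_-=\sqrt{q_1},\qquad \phi+\omega z_+=\rho\sqrt{q_1}.$$

Put $\Gamma=2h(\rho q_1)-h(q_1)-h(\rho^2q_1)>0$.

**Encoding a cut.** Take a connected cubic graph with vertex set $\mathcal V$. Introduce variables $z_{a_1},z_{a_2}$ for each vertex $a$, and a variable $z_e$ for each ordered adjacent pair $e=(a,a')$. For a small $\nu>0$, let

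$$
\mathcal E(z)=\sum_af(z_{a_1},z_{a_2})+\nu\sum_{e=(a,a')}\big[c(z_e)+z_e(\phi+\omega z_{a_1})(\phi+\omega z_{a_2'})\big].
$$

Given $S\subseteq\mathcal V$, assign $(z_+,z_-)$ to its vertices and $(z_-,z_+)$ to the others, and optimize each $z_e$. An uncut edge contributes $2\nu h(\rho q_1)$, and a cut edge contributes $\nu\Gamma$ less. The value is thus $\mathcal E_0-\nu\Gamma\,\mathrm{cut}(S)$, with $\mathcal E_0$ independent of $S$.

Conversely, given any $z$, round each pair $(z_{a_1},z_{a_2})$ to the nearer minimizer of $f$, at distance $d_a$. This defines a set $S$. Since $h$ is 1-Lipschitz, rounding changes the optimized edge terms by at most $\nu C\sum_ad_a$, where $C$ is independent of $\nu$ and of the graph. For any $\chi>0$, compactness gives

$$f(z_{a_1},z_{a_2})-\min f\ge\nu C(d_a-\chi)$$

once $\nu$ is small enough. Therefore

$$
\mathcal E(z)\ge\mathcal E_0-\nu\Gamma\,\mathrm{cut}(S)-\nu C\chi|\mathcal V|. \tag{11}
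$$

**Writing the interaction as a sum over paths.** Make the variables $a_1$, $e$, $a_2$ into nodes at levels $0$, $1$, $2$. Add arcs $a_1\to a_2$ of weight $q$. For $e=(a,a')$, add an arc $a_1\to e$ of weight $\omega$ and an arc $e\to a_2'$ of weight $\nu\omega$. Assign source and sink weights as follows.

| Node $v$ | $a_1$ | $e$ | $a_2$ |
|---|---|---|---|
| Source weight $\sigma_v$ | $1$ | $\phi$ | $\alpha$ |
| Sink weight $t_v$ | $\alpha$ | $\nu\phi$ | $1$ |

Let $W_{v'v}$ be the weight of the arc $v'\to v$, and define

$$X_v=z_v\Big(\sigma_v+\sum_{v'\to v}W_{v'v}X_{v'}\Big).$$

Expansion shows that $\sum_vt_vX_v$ is exactly the part of $\mathcal E$ that does not involve $c$.

**Realizing the paths by an epidemic.** Let $\theta>0$ be small, and put $M_v=\theta^{2\,\mathrm{level}(v)}$. Let $B$ be a constant that exceeds the total incoming weight of every node by at least 2. Use the SIR model with $b=2B$. Every location visits itself at rate $\theta$. There are three kinds of location.

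- Each arc $v\to v'$ has a *carrier* with population $W_{vv'}M_{v'}/\theta$. It visits $v$ at rate $1/2$ and $v'$ at rate $\theta$.
- Each node $v$ has an *observer* with population $t_v\theta^5$. It visits $v$ at rate $1/2$.
- Each node $v$ is itself a location, with $N_v$ chosen so that $m_v=BM_v$.

The observer and outgoing carriers of $v$ contribute only $O(\theta M_v)$ to $m_v$. So $M_v\le\theta N_v\le BM_v$ for small $\theta$. Initially a fraction $\sigma_vM_v/N_v=O(\theta)$ of location $v$ is infected, and everyone else is susceptible. Observers have price one, and all other prices are zero. Assumption A holds, and $N=O(|\mathcal V|/\theta)$.

Let $\psi_l=z_l\sum_j\tau_{jl}N_jP_j(u_j)/m_l$, so that $u=\tau\psi$. Write $\|\psi\|$ for the maximum norm. A carrier or observer $i$ that visits $v$ at rate $1/2$ satisfies

$$u_i=\psi_v/2+O(\theta\|\psi\|),\qquad \psi_i\le bu_i .$$

Writing $i(v',v)$ for the carrier of the arc $v'\to v$, each node satisfies

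$$
\psi_v=2z_v\Big(\theta\sigma_v+\sum_{v'\to v}W_{v'v}\big(1-e^{-u_{i(v',v)}}\big)\Big)+O(\theta\|\psi\|).
$$

The implied constants are independent of $z$, $\theta$ and the graph. One pass through the three levels gives $\|\psi\|\le O(\theta)+O(\theta)\|\psi\|$, so $\|\psi\|=O(\theta)$. A second pass gives $\psi_v=2\theta X_v+O(\theta^2)$. Hence

$$I(z)=\theta^6\Big(\sum_vt_vX_v+O(\theta|\mathcal V|)\Big).$$

Give the nodes $e$ cost weight $\nu\theta^6$, and give all other locations cost weight $\theta^6$. Then, uniformly in $z$,

$$
\theta^{-6}J(z)=\mathcal E(z)+\sum_{i\text{ carrier or observer}}c(z_i)+O(\theta|\mathcal V|).
$$

The middle sum is nonnegative, and it vanishes when those locations stay open. By continuity, restricting to $z>0$ does not change the infimum of $\mathcal E$. We take $\nu$, $\theta$ and $B$ rational. Replacing the finitely many arc, source and sink weights by rationals within $\theta$ affects only the error term, so the instance can be built in polynomial time.

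A lockdown within $\delta N$ of optimal now satisfies

$$\mathcal E(z)\le\min\mathcal E+O\big((\theta+\delta\theta^{-7})|\mathcal V|\big).$$

Choose $\chi$, $\nu$, $\theta$ and $\delta$ sufficiently small, in that order. By (11), the rounded cut is within $\frac34\delta_1|\mathcal V|$ of the maximum. A cubic graph has a cut of size at least $\frac34|\mathcal V|$. So the rounded cut is a $(1-\delta_1)$-approximation, which is NP-hard to find. ∎
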